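\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\title{Almost-Egalitarian Allocation of Goods and Bads\\ with Pairable Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of $m$ indivisible goods and bads among $n$ agents whose valuations need not be additive or monotone. Roughly, a valuation is \emph{pairable} if the difference between any two bundles splits into independent changes of one or two objects. The main examples are maximum-weight matching valuations on arbitrary graphs, in which objects can be complements.

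For any number of agents with pairable valuations, we prove that every lottery over allocations can be replaced by a lottery that has the same assignment probabilities and is almost as good in \emph{every} outcome: by adding or removing at most $12$ objects, each agent reaches her expected value in the original lottery. In particular, some allocation is egalitarian up to $12$ objects, even in comparison with lotteries. The constant cannot be smaller than $2$, and with complementary triples the loss can be linear in $m$.

The proof uses necklace splitting and does not give a polynomial-time algorithm. A polynomial-time variant needs $O(\log n\log(mn))$ objects per agent, given the lottery and an oracle for the splittings. For matching valuations, an egalitarian lottery and the splittings can both be computed in polynomial time.
\end{abstract}
\newpage

\section{Introduction}

When valuations are additive, indivisibility costs each agent at most one object. Jacobovich and Segal-Halevi \cite{JS} give a simple algorithm that turns any fractional allocation of goods and bads into a discrete one, in which every agent is one good or one chore away from her fractional value. Applied to a fractional allocation that maximizes the smallest value, it yields an \emph{almost-egalitarian} allocation. The loss does not grow with the number of agents or objects.

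We ask whether such a guarantee survives when objects complement each other. A laboratory may need a sample together with a suitable machine slot. A courier may be able to combine two deliveries into one trip, so that two chores cost little more than one. The value of a bundle is then the weight of a best matching inside it, and each agent has her own graph, which need not be bipartite. Such valuations are in general neither submodular nor subadditive.

We compare an allocation with a \emph{lottery} over allocations. For additive valuations, this is the same as comparing it with a fractional allocation. In general, the best lottery is at least as good as the best discrete allocation. Drawing from it, however, may be very unfair: it might give everything to one random agent.

Our main result (Theorem~\ref{thm:main}) concerns \emph{pairable} valuations, a class that contains the matching valuations above. For these valuations, any lottery can be rounded so that every agent, in every outcome, reaches her expected value after adding or removing at most $12$ objects. All objects are allocated, and each object goes to each agent with exactly the original probability. A variant (Theorem~\ref{thm:six}) bounds each agent's loss by $6$ times her largest absolute marginal value.

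The construction has three steps.
\begin{enumerate}
\item Choose a fair lottery, and view it as a long list of equally likely allocations. See Sections~\ref{sub:lottery} and~\ref{sub:list}.
\item Arrange the list in couples, and describe the differences within all couples by one graph of paths and cycles. A single necklace splitting handles all the paths, and a linear program leaves few cycles to be opened. See Sections~\ref{sub:paths} and~\ref{sub:cycles}.
\item Use the result to merge each couple into one allocation, and repeat until one allocation remains. Each round costs an agent a constant number of objects \emph{in the whole list}, so her average losses form a geometric series. See Section~\ref{sub:round}.
\end{enumerate}

Necklace splitting is used as an existence theorem. Replacing it with repeated linear programming gives a polynomial-time rounding with a polylogarithmic loss (Theorem~\ref{thm:fast}). For matching valuations, this yields a polynomial-time algorithm for the whole problem.

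The classical methods for rounding matchings with several objectives lose either a number of edges that grows with the number of objectives \cite{GRSZ}, or a fraction of each objective \cite{CVZ}. When the objectives belong to agents who own disjoint sets of edges, our result gives a constant loss per agent in every graph (Corollary~\ref{cor:matching}). Section~\ref{sec:related} discusses earlier work and the ideas that we take from it.

As in \cite{JS}, only the first step depends on the fairness criterion. Starting from a proportional, leximin or Nash-optimal lottery gives the corresponding guarantee.

\section{Preliminaries}

There are $n\ge2$ agents and a set $O$ of $m\ge1$ objects. Agent $i$ has a valuation $v_i:2^O\to\R$, with no assumption on signs or monotonicity. Her largest absolute marginal value is
\[
L_i=\max_{S\subseteq O,\ o\in O}|v_i(S\cup\{o\})-v_i(S)|.
\]
An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of $O$ into possibly empty bundles. Its \emph{matrix} has entry $1$ at $(i,o)$ if $o\in X_i$, and $0$ otherwise. A \emph{lottery} $\mu$ is a probability distribution over allocations. Its \emph{marginals} are the probabilities $\Pr_\mu[o\in X_i]$, and we write $v_i(\mu)=\E_\mu[v_i(X_i)]$. A lottery is \emph{egalitarian} if it maximizes $\min_i v_i(\mu)$.

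An allocation $Z$ is \emph{within $k$ objects of $\mu$} if every agent $i$ has a bundle $V_i\subseteq O$ with
\[
|V_i\sd Z_i|\le k\qquad\text{and}\qquad v_i(V_i)\ge v_i(\mu).
\]
Here $\sd$ denotes symmetric difference, and the bundles $V_i$ may overlap. The condition implies $v_i(Z_i)\ge v_i(\mu)-kL_i$.

A \emph{pairing} of two bundles $(S,T)$ for a valuation $v$ is a partition $\Pi$ of $S\sd T$ into \emph{blocks} of one or two objects, with real weights $w_b$, such that
\begin{equation}\label{eq:pair}
\sum_{b\in\Pi}w_b=v(T)-v(S),\qquad
v\Big(S\sd\bigcup_{b\in J}b\Big)\ge v(S)+\sum_{b\in J}w_b\quad\text{for all }J\subseteq\Pi.
\end{equation}
The valuation is \emph{pairable} if every two bundles have a pairing. The blocks may depend on the bundles. Adding an additive function to a pairable valuation keeps it pairable, since only the weights change.

Our main example is a \emph{matching valuation}. It is given by a finite set $R$ of private vertices, disjoint from $O$, and by real weights on all singletons and some pairs in $O\cup R$. The value $v(S)$ is the largest total weight of a partition of $S\cup R$ into singletons and listed pairs. This includes additive valuations with any signs, assignment (OXS) valuations, and both examples from the introduction.

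\begin{lemma}\label{lem:examples}
The following valuations are pairable:
\begin{enumerate}
\item[(a)] matching valuations;
\item[(b)] $v(S)=\sum_{Y\in\mathcal L}f_Y(|S\cap Y|)$, for a laminar family $\mathcal L$ and concave functions $f_Y$;
\item[(c)] $v(S)=\max\{u(I):I\subseteq S\text{ independent}\}$, for an additive $u$ and a strongly base orderable matroid.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M,M'$ be optimal partitions for $S,T$. Call two parts in $M\sd M'$ adjacent if they intersect. Every vertex lies in at most two of these parts, and it lies in exactly one if and only if it belongs to $S\sd T$. A connected component with $p$ parts has at most $2p$ incidences, and at least $p-1$ vertices that lie in two parts. It therefore contains at most two objects of $S\sd T$. These form a block, whose weight is the gain from switching the component from $M$ to $M'$.

A component without such objects can be switched in either partition, so its gain is zero by optimality. Switching the components of the blocks in $J$ gives a partition for the bundle $S\sd\bigcup_{b\in J}b$. This proves \eqref{eq:pair}.

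(b) Process the sets of $\mathcal L$ by increasing size. In each set, pair unpaired objects of $S\setminus T$ with unpaired objects of $T\setminus S$ for as long as possible. The objects left at the end are singleton blocks. For each $Y$, all blocks that change $|S\cap Y|$ change it by one in the same direction. Divide $f_Y(|T\cap Y|)-f_Y(|S\cap Y|)$ equally among them. Concavity gives \eqref{eq:pair} for each summand, and we add the weights over $Y$.

(c) Let $I,I'$ be optimal for $S,T$, and extend them to bases $B,B'$. Strong base orderability gives a bijection $\pi:B\to B'$, fixing $B\cap B'$, such that $(B\setminus K)\cup\pi(K)$ is a base for every $K\subseteq B$. The groups $g=\{a,\pi(a)\}$ partition $B\cup B'$. Replacing $I\cap g$ by $I'\cap g$ in any collection of groups preserves independence.

Use the nonempty sets $g\cap(S\sd T)$ as blocks, with weights $u(I'\cap g)-u(I\cap g)$. For a group disjoint from $S\sd T$, this difference is zero by optimality. The remaining objects of $S\sd T$ are singleton blocks of weight zero.
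\end{proof}

We use the following form of the necklace-splitting theorem.

\begin{lemma}[Hobby and Rice \cite{HR}]\label{lem:HR}
For integrable real functions $f_1,\dots,f_k$ on a bounded interval, there is a step function $s$ with values $\pm1$ and at most $k$ sign changes such that $\int sf_j=0$ for every $j$.
\end{lemma}

\section{The Algorithm}

\subsection{Finding a fair lottery}\label{sub:lottery}

An egalitarian lottery solves a linear program with one variable $p_X$ for each allocation:
\begin{align*}
\text{maximize}\quad & t\\
\text{subject to}\quad & \textstyle\sum_X p_Xv_i(X_i)\ge t &&\text{for every agent }i,\\
& \textstyle\sum_X p_X=1,\quad p\ge0.
\end{align*}
The separation problem of its dual is to maximize $\sum_i\lambda_iv_i(X_i)$ for given $\lambda\ge0$.

For matching valuations with rational weights, this is a maximum-weight matching problem. Take the union of the agents' graphs, keeping their private vertices disjoint, and multiply the weights of agent $i$ by $\lambda_i$. Find a best partition of all vertices into singletons and pairs, and give each object to the agent whose part covers it. Hence the ellipsoid method \cite{GLS} finds an egalitarian lottery with polynomial support in polynomial time. The pairings in Lemma~\ref{lem:examples}(a) are also computable in polynomial time.

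\subsection{Shortening a list of outcomes}\label{sub:list}

The next lemma reduces rounding to halving the length of a list. Its hypothesis bounds the loss over the whole list, independently of the length. We will use it twice, so we state it for an arbitrary set of outcomes. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{lem:list}
Let $\Omega$ be a finite set, let $u:\Omega\to\R^a$ and $p:\Omega\to\R^b$, and let $c\in\R^a_{\ge0}$. Suppose that for every $q\ge1$ and every list $\omega_1,\dots,\omega_{2q}$ in $\Omega$, there is a random list $\omega'_1,\dots,\omega'_q$ such that
\[
\sum_j u(\omega'_j)\ge\frac12\sum_j u(\omega_j)-c\ \text{ always},\qquad
\E\sum_j p(\omega'_j)=\frac12\sum_j p(\omega_j).
\]
Then for every distribution $\mu$ on $\Omega$ there is a distribution $\mu'$ with $\E_{\mu'}p=\E_\mu p$, such that every $\omega$ in its support satisfies $u(\omega)\ge\E_\mu u-2c$.
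\end{lemma}

\begin{proof}
First let $\mu$ be uniform on a list of length $2^k$, with repetitions allowed. Apply the hypothesis $k$ times. Passing from length $2q$ to length $q$ preserves the expected average of $p$, and lowers the average of $u$ by at most $c/q$. The total loss is at most $c(1+\frac12+\frac14+\cdots)=2c$.

A general $\mu$ is a limit of such distributions $\mu_k$. Pass to a subsequence on which the resulting distributions $\mu'_k$ converge to some $\mu'$. Every point in the support of $\mu'$ is in the support of $\mu'_k$ for all large $k$ in the subsequence. Both conclusions therefore pass to the limit.
\end{proof}

\subsection{Merging along paths}\label{sub:paths}

We describe the choices involved in merging allocations by a \emph{chain system}. It has finitely many binary \emph{variables} and \emph{links}. A \emph{labelling} $z$ assigns $0$ or $1$ to each variable. We require the following.
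\begin{itemize}
\item Each link $\ell$ is owned by an agent and contains one or two variables. Its \emph{cost} $c_\ell(z)$ is a real number that depends only on these variables, and changes by at most $1$ when one of them is flipped.
\item Each variable lies in at most two links.
\item A variable is either \emph{free} or owned by an agent. An owned variable $x$ has a real weight $w_x$, and all links containing $x$ have the same owner as $x$.
\end{itemize}
The gain and the cost of agent $i$ are
\[
W_i(z)=\sum_{x\text{ owned by }i}w_xz_x,\qquad
C_i(z)=\sum_{\ell\text{ owned by }i}c_\ell(z).
\]
Put $\kappa=1$ if all variables are free, and $\kappa=2$ otherwise. The \emph{graph} of the system has a node for every variable and every link, and joins each link to its variables. Its components are paths and cycles.

We first treat systems without cycles. Necklace splitting bounds the total number of cuts. We need more: no agent may be charged for many of them. A generic perturbation ensures this.

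\begin{lemma}\label{lem:half}
Let $z,z'$ be labellings of a chain system without cycles. There is a random labelling $z''$ with $\E z''_x=(z_x+z'_x)/2$ for every free variable $x$, such that always, for every agent $i$,
\[
W_i(z'')\ge\frac{W_i(z)+W_i(z')}2,\qquad
C_i(z'')\le\frac{C_i(z)+C_i(z')}2+\kappa.
\]
\end{lemma}

\begin{proof}
Lay out the nodes of the graph as consecutive unit intervals, one path after another, so that adjacent nodes share an endpoint. For each agent, her variables form one \emph{class} and her links form another. Let $k$ be the number of nonempty classes. Put $d_x=w_x(z'_x-z_x)$ for an owned variable, and $d_\ell=c_\ell(z')-c_\ell(z)$ for a link.

\emph{Locating the cuts.} Fix $\varepsilon>0$. Choose numbers $\tilde d_a$ with $\sum_a|\tilde d_a-d_a|\le\varepsilon$, such that no signed sum $\sum_{a\in Q}\pm\tilde d_a$ over a nonempty class $Q$ is zero. For each such $Q$, let $f_Q$ equal $\tilde d_a$ on the interval of each $a\in Q$, and zero elsewhere. Apply Lemma~\ref{lem:HR} to these $k$ functions.

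If $s$ were constant inside every interval of $Q$, then $\int sf_Q$ would be a nonzero signed sum. So each class has a sign change in the interior of one of its intervals. This accounts for all $k$ sign changes. Thus exactly one node of each class is \emph{cut}, it is cut once, and there are no other sign changes. If $y_a$ is the length of the part of $a$ on which $s=1$, then
\begin{equation}\label{eq:balance}
\Big|\sum_{a\in Q}y_ad_a-\frac12\sum_{a\in Q}d_a\Big|\le\varepsilon
\qquad\text{for every class }Q.
\end{equation}

\emph{Gains.} For an uncut variable, let $z''_x=z_x$ if $s=-1$ on its interval, and $z''_x=z'_x$ otherwise. For a cut variable, choose whichever of $z_x,z'_x$ gives the larger gain. In both cases, an owned variable satisfies $w_xz''_x\ge w_xz_x+y_xd_x$. By \eqref{eq:balance}, the inequality for $W_i$ holds up to $\varepsilon$.

\emph{Costs.} Define the \emph{view} $z^\ell$ of a link $\ell$ as follows. For each variable $x$ of $\ell$, it equals $z_x$ if $s=-1$ at the common endpoint of $x$ and $\ell$, and $z'_x$ otherwise.

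For an uncut link, $c_\ell(z^\ell)=c_\ell(z)+y_\ell d_\ell$. A cut link has opposite signs at its two ends, so its view differs from each of $z$ and $z'$ in at most one variable. Hence
\[
c_\ell(z^\ell)\le\min\{c_\ell(z),c_\ell(z')\}+1\le c_\ell(z)+y_\ell d_\ell+1.
\]
Each agent has at most one cut link.

The views agree with $z''$ except at cut variables. A cut variable has opposite signs at its two ends, so it disagrees with the view of at most one link. That link has the same owner. Passing from the views to $z''$ therefore costs each agent at most $\kappa-1$ more. By \eqref{eq:balance}, the inequality for $C_i$ holds up to $\varepsilon$.

\emph{Marginals.} The same construction applies to $-s$. Free variables are never cut, so on them the two resulting labellings add up to $z+z'$. There are finitely many pairs of labellings, so one pair works for arbitrarily small $\varepsilon$, and hence without error. Choose one of its two members by a fair coin.
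\end{proof}

\begin{lemma}\label{lem:paths}
Let $\nu$ be any distribution on the labellings of a chain system without cycles. There is a random labelling $z$, with the same expectation as under $\nu$ on every free variable, such that always
\[
W_i(z)\ge\E_\nu W_i,\qquad C_i(z)\le\E_\nu C_i+2\kappa\qquad\text{for every }i.
\]
\end{lemma}

\begin{proof}
A list of $2q$ labellings can be read as two labellings of $q$ disjoint copies of the system, with the same owners in all copies. These copies form one chain system without cycles. Lemma~\ref{lem:half} thus gives the hypothesis of Lemma~\ref{lem:list}, where $u$ lists the numbers $W_i$ and $-C_i$, the corresponding entries of $c$ are $0$ and $\kappa$, and $p$ lists the free variables.
\end{proof}

\subsection{Removing cycles}\label{sub:cycles}

Opening a cycle at a link may cost its owner one unit. If we opened all cycles at arbitrary links, one agent could pay for many of them. We first fix most components as a whole, and then charge the remaining cycles to agents who appear on them. The remaining components need no longer be split in half, which is why Lemma~\ref{lem:paths} allows any distribution.

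Write $\zero$ and $\one$ for the two constant labellings.

\begin{lemma}\label{lem:cycles}
Every chain system has a random labelling $z$ with $\E z_x=1/2$ for every free variable, such that always, for every agent $i$,
\[
W_i(z)\ge\frac{W_i(\one)}2,\qquad
C_i(z)\le\frac{C_i(\zero)+C_i(\one)}2+3\kappa.
\]
\end{lemma}

\begin{proof}
For a component $K$, let $d_K\in\R^{2n}$ be the change in all gains and costs when all variables of $K$ go from $0$ to $1$. Consider the polytope of vectors $\alpha$ with
\[
0\le\alpha_K\le1,\qquad \sum_K\alpha_Kd_K=\frac12\sum_Kd_K.
\]
It contains the vector with all entries $1/2$. Choose a random extreme point $\alpha$ with this expectation. If $\alpha_K\in\{0,1\}$, give all variables of $K$ that value and set $K$ aside.

The vectors $d_K$ of the remaining components are linearly independent, since $\alpha$ is extreme. Take a nonzero maximal minor of the matrix with these columns, and a nonzero term in its expansion. This assigns the components to distinct coordinates, each to a coordinate in which its vector is nonzero. Each agent has at most $\kappa$ coordinates that can be nonzero, so she is assigned at most $\kappa$ components.

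A cycle assigned to agent $i$ contains a link or a variable of hers. In the second case, the adjacent links are also hers. Choose one of her links $\ell$ on the cycle, with variables $x,x'$, and write its cost as $c_\ell(z_x,z_{x'})$. Replace it by two links of agent $i$, containing only $x$ and only $x'$, with costs
\[
\tfrac12c_\ell(z_x,z_x)\qquad\text{and}\qquad\tfrac12c_\ell(z_{x'},z_{x'}).
\]
Each new cost changes by at most $1$ when its variable is flipped. The old cost equals their sum when $z_x=z_{x'}$, and always exceeds their sum by at most $1$.

The remaining components now form a chain system without cycles. Apply Lemma~\ref{lem:paths} to a distribution that labels each $K$ by $\one$ with probability $\alpha_K$, and by $\zero$ otherwise. Together with the components set aside, its expected gains and costs are the averages in the statement. The lemma adds at most $2\kappa$ to each cost, and restoring the old links adds at most $\kappa$. Finally, a free variable in $K$ has expectation $\E\alpha_K=1/2$.
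\end{proof}

\subsection{Rounding the lottery}\label{sub:round}

\subsubsection{Fairness up to twelve objects}

While merging, we keep for each agent both her actual bundle and a bundle that certifies her value. The average value of the certifying bundles never decreases, and the links count the objects in which the two bundles differ.

\begin{theorem}\label{thm:main}
Suppose that all valuations are pairable. For every lottery $\mu$ there is a lottery with the same marginals, every outcome of which is within $12$ objects of $\mu$.
\end{theorem}

\begin{proof}
Let $\Omega$ consist of all pairs $(Z,V)$, where $Z$ is an allocation and $V=(V_1,\dots,V_n)$ is any tuple of bundles. Let $u(Z,V)$ list the numbers $v_i(V_i)$ and $-|V_i\sd Z_i|$, and let $p(Z,V)$ be the matrix of $Z$. We verify the hypothesis of Lemma~\ref{lem:list}, with loss $0$ for the values and $6$ for the distances.

Arrange a list of length $2q$ in $q$ couples. We build one chain system for all of them. A couple $(Z,V),(Z',V')$ contributes the following variables.
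\begin{itemize}
\item A free variable for each object whose holder differs in $Z$ and $Z'$. The label $0$ gives the object to its holder in $Z$, and the label $1$ to its holder in $Z'$.
\item For each agent $i$ and each block $b$ of a fixed pairing of $(V_i,V'_i)$, a variable owned by $i$ with weight $w_b$. The label $1$ switches the block $b$ in $V_i$.
\end{itemize}
A labelling thus defines an element $(Z'',V'')$ of $\Omega$ for each couple. The labellings $\zero$ and $\one$ give back the two members of the couple.

Fix a couple, an agent $i$ and an object $o$. Whether $o\in V''_i\sd Z''_i$ depends on at most two variables: the variable of $o$, if $o\in Z_i\sd Z'_i$, and the variable of the block containing $o$, if $o\in V_i\sd V'_i$. If at least one of them exists, add a link on them, owned by $i$. Its cost is $1$ if $o\in V''_i\sd Z''_i$, and $0$ otherwise.

An object variable lies in two links, one for each of its two holders. The variable of a block $b$ lies in $|b|\le2$ links, all belonging to its owner. So this is a chain system.

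Summing over the couples, \eqref{eq:pair} gives
\[
\sum v_i(V''_i)\ge\sum v_i(V_i)+W_i(z),\qquad
W_i(\one)=\sum v_i(V'_i)-\sum v_i(V_i).
\]
Also, $\sum|V''_i\sd Z''_i|$ equals $C_i(z)$ plus a constant. The labelling from Lemma~\ref{lem:cycles} therefore satisfies
\begin{align*}
\sum v_i(V''_i)&\ge\tfrac12\sum\big(v_i(V_i)+v_i(V'_i)\big),\\
\sum|V''_i\sd Z''_i|&\le\tfrac12\sum\big(|V_i\sd Z_i|+|V'_i\sd Z'_i|\big)+6.
\end{align*}
Each object variable has expectation $1/2$, so the expected matrix of $Z''$ is the average of those of $Z$ and $Z'$. This is the required hypothesis.

Apply Lemma~\ref{lem:list} to the distribution of $(X,X)$, where $X$ is drawn from $\mu$. Its expected distances are zero. Every resulting outcome has $v_i(V_i)\ge v_i(\mu)$ and $|V_i\sd Z_i|\le12$, and the marginals are preserved.
\end{proof}

If we measure the loss in value, the certifying bundles are unnecessary, and the constant improves.

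\begin{theorem}\label{thm:six}
Suppose that all valuations are pairable. For every lottery $\mu$ there is a lottery with the same marginals, every outcome $Z$ of which satisfies $v_i(Z_i)\ge v_i(\mu)-6L_i$ for all $i$.
\end{theorem}

\begin{proof}
Now let $\Omega$ be the set of allocations, and arrange a list in couples $(X,X')$. Use a free variable for every object that changes its holder, as before. For every agent $i$ and every block $b$ of a pairing of $(X_i,X'_i)$, define
\[
h_b(z)=\begin{cases}
0&\text{if all variables of $b$ are $0$},\\
w_b&\text{if all variables of $b$ are $1$},\\
\max\{0,w_b\}-L_i&\text{otherwise}.
\end{cases}
\]
Taking $J=\{b\}$ and $J=\Pi\setminus\{b\}$ in \eqref{eq:pair} shows that $|w_b|\le|b|L_i$. Hence $h_b$ changes by at most $L_i$ when one variable is flipped. Make $b$ a link of agent $i$ with cost $-h_b/L_i$, or cost zero if $L_i=0$. Each variable lies in two links, so we have a chain system with $\kappa=1$.

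The allocation $X''$ defined by $z$ satisfies $v_i(X''_i)\ge v_i(X_i)+\sum_bh_b(z)$. To see this, change one object of each half-switched block, completing the switch if $w_b\ge0$ and undoing it otherwise. Each change alters the value by at most $L_i$, and \eqref{eq:pair} applies to the resulting bundle.

Lemma~\ref{lem:cycles} now gives the hypothesis of Lemma~\ref{lem:list} with loss $3L_i$ for agent $i$.
\end{proof}

Taking $\mu$ to be egalitarian gives the almost-egalitarian guarantee. For proportionality, suppose that $v_i(\emptyset)=0$ and that the agents have entitlements $e_i\ge0$ summing to $1$. Let $\mu$ give all objects to agent $i$ with probability $e_i$. Theorem~\ref{thm:main} gives an allocation in which every agent is at most $12$ objects away from the value $e_iv_i(O)$.

The results also have a purely graph-theoretic form.

\begin{corollary}\label{cor:matching}
Let the edges of a multigraph be partitioned into classes $E_1,\dots,E_n$, and let the edges of $E_i$ have weights $w_e\in[0,b_i]$. For every convex combination $x$ of incidence vectors of matchings, there is a matching $M$ such that
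\[
\sum_{e\in M\cap E_i}w_e\ \ge\ \sum_{e\in E_i}w_ex_e-6b_i\qquad\text{for all }i.
\]
\end{corollary}

\begin{proof}
Let the objects be the vertices, and let $v_i(S)$ be the largest weight of a matching of $E_i$ inside $S$. This is a matching valuation with $L_i\le b_i$. Each matching defines an allocation: the ends of its edges in $E_i$ go to agent $i$, and unmatched vertices go anywhere. So $x$ gives a lottery with $v_i(\mu)\ge\sum_{e\in E_i}w_ex_e$. Take an allocation from Theorem~\ref{thm:six}, and unite the agents' best matchings in their bundles.
\end{proof}

For example, by Vizing's theorem, a simple graph of maximum degree $\Delta$ has a matching with at least $|E_i|/(\Delta+1)-6$ edges from every class. In the complete graph $K_{2t}$ we can take $x_e=1/(2t-1)$ and extend $M$ to a perfect matching. It has at least $|E_i|/(2t-1)-6$ edges from each class. Since the shares $|E_i|/(2t-1)$ add up to $t$, the absolute deviations from them add up to at most $12n$.

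\subsubsection{Economic efficiency}

A Pareto improvement preserves the inequalities of Theorem~\ref{thm:six}. Hence they hold for some allocation that is Pareto-optimal among discrete allocations. Moreover, if $\mu$ is Pareto-optimal among lotteries, then no lottery Pareto-dominates the values $v_i(V_i)$ in Theorem~\ref{thm:main}.

In the additive case, \cite{JS} obtain an allocation that is itself not dominated by any lottery. This is impossible here. Let the objects be the vertices of a cycle of length $2t$. Give each of two agents one of its two perfect matchings, with unit weights, as her valuation. A lottery gives each agent $t/2$. In any allocation in which both values are positive, their sum is at most $t-1$, so a lottery dominates it. Every undominated allocation therefore gives some agent zero.

\subsubsection{Run time}

We do not know how to implement Lemma~\ref{lem:half} in polynomial time. Algorithm~\ref{alg:fast} replaces Lemmas~\ref{lem:half}--\ref{lem:cycles}, at the price of a larger loss.

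The algorithm keeps a fractional labelling $y$ and gradually \emph{discards} links. A \emph{segment} is a component of the graph without the discarded links, and $y$ is constant on each segment. For a segment $K$, the vector $d_K\in\R^{2n}$ is defined as in Lemma~\ref{lem:cycles}, using undiscarded links only. A link is \emph{live} if it is undiscarded and its segment has a fractional value. An agent is \emph{active} if she owns a live link.

\begin{algorithm}[ht]
\SetAlgoLined
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{A chain system.}
\Output{A random labelling $y$.}
Set $y_x:=1/2$ for all variables $x$\;
\While{$y$ is not integral}{
Set each fractional owned variable that has no undiscarded link to the value in $\{0,1\}$ with the larger gain\;
\While{the vectors $d_K$ of the fractional segments are linearly dependent}{
Move the values of these segments along a linear dependence until one reaches $0$ or $1$, choosing between the two directions at random so that the expected move is zero\;
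}
Discard at most $32$ live links of each active agent, as described in the text\;
}
\caption{FastMerge}\label{alg:fast}
\end{algorithm}

The links to discard are chosen as follows. Suppose that $a$ agents are active, and that agent $i$ has $m_i$ live links. Give each of her live links length $1/m_i$. Lay all live links on $[0,a]$, segment by segment, in their order along each path or cycle. Divide $[0,a]$ into windows of length $1/32$.

Each active agent has total length $1$, so any $j$ windows overlap the links of at least $j/32$ agents in positive length. By Hall's theorem, we can assign every window to an agent whose links overlap it, using each agent at most $32$ times. For each window, discard one overlapping link of its agent.

\begin{lemma}\label{lem:fast}
Suppose that every agent owns at most $N$ links, where $N\ge1$. Algorithm~\ref{alg:fast} runs in randomized polynomial time and satisfies the conclusion of Lemma~\ref{lem:cycles}, with $3\kappa$ replaced by $256(1+\log_2n)(1+\log_2N)$.
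\end{lemma}

\begin{proof}
We first bound the number of discarding rounds. After a round, no window is covered by undiscarded links alone. Each new segment occupies at most two intervals of the line; two may be needed if it came from a cycle. Each such interval is shorter than two windows, so each segment has length less than $1/8$.

After the next execution of line~3, every fractional owned variable has a live link of its owner. The vectors of the fractional segments are then supported on the $2a$ coordinates of the previously active agents. So the inner loop leaves at most $2a$ fractional segments. If $m'_i$ is the new number of live links of agent $i$, then
\[
\sum_{i\text{ previously active}}\frac{m'_i}{m_i}<\frac a4.
\]
Thus more than $a/2$ agents have $m'_i<m_i/2$. This can happen to one agent at most $1+\log_2N$ times.

Starting with $a_0$ active agents, there can therefore be at most $4(1+\log_2N)$ rounds in which more than $a_0/2$ agents are active. Hence at most $4(1+\log_2n)(1+\log_2N)$ rounds discard any link. When no link is live, line~3 rounds the remaining owned variables. The inner loop rounds the remaining free variables, whose vectors are zero.

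Next we bound the losses. Give an undiscarded link in a segment of value $\theta$ the nominal cost $(1-\theta)c_\ell(\zero)+\theta c_\ell(\one)$, and freeze this number when the link is discarded. Each agent's total nominal cost never changes, and her gain $\sum w_xy_x$ never decreases. At the end, actual and nominal costs agree on undiscarded links, and differ by at most $2$ on discarded links. Each round therefore costs an agent at most $64$.

Free variables move only in steps of expectation zero. Every step of the inner loop makes a variable integral and adds only polynomially many bits to the common denominator of $y$. The run time is therefore polynomial.
\end{proof}

\begin{theorem}\label{thm:fast}
Suppose that the valuations are pairable, and are given by oracles for values and pairings with rational answers of polynomial size. Given an explicit rational lottery $\mu$, one can sample in randomized polynomial time from a lottery with the same marginals, every outcome of which is within $O(\log n\log(mn))$ objects of $\mu$.
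\end{theorem}

\begin{proof}
By Carath\'eodory's theorem, reduce the support to $r\le nm+n+1$ allocations $X^j$, with probabilities $p_j$, preserving all marginals and expected values. Let $q$ be the least power of two with $q\ge rm$.

Form a list of $q$ pairs $(Z,V)$, starting with $\lfloor qp_j\rfloor$ copies of $(X^j,X^j)$ for each $j$. Fewer than $r$ places remain. In each of them, choose $Z=X^j$ with probability proportional to the fractional part of $qp_j$. Let $V_i$ be agent $i$'s best bundle among $X^1_i,\dots,X^r_i$.

The expected average matrix of this list equals the marginals of $\mu$. The average of $v_i(V_i)$ is at least $v_i(\mu)$, and the average of $|V_i\sd Z_i|$ is at most $rm/q\le1$.

Now halve the list repeatedly as in Theorem~\ref{thm:main}, using Lemma~\ref{lem:fast} in place of Lemma~\ref{lem:cycles}. Every agent owns at most $qm$ links. By the geometric sum in Lemma~\ref{lem:list}, each final distance is at most $1+512(1+\log_2n)(1+\log_2(qm))$.
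\end{proof}

Together with Section~\ref{sub:lottery}, this gives the following.

\begin{corollary}
For explicitly given matching valuations with rational weights of any signs, one can find in polynomial time an allocation within $O(\log n\log(mn))$ objects of an egalitarian lottery.
\end{corollary}

No randomness is needed for this corollary, since every sequence of random choices satisfies the guarantee.

\subsection{Limits and open questions}

The one-object guarantee of the additive case fails for pairs, and no constant suffices for triples.

\begin{theorem}\label{thm:lower}
Each of the following occurs in instances with $L_i=1$ for all $i$.
\begin{enumerate}
\item[(a)] For every $n\ge2$, with matching valuations: a lottery gives every agent $2-\frac4{n+1}$, but every allocation gives some agent $0$.
\item[(b)] For two agents and arbitrarily large $m$, where each agent counts the complete triples that she receives from her own family of disjoint triples: a lottery gives both agents $m/6$, but every allocation gives some agent at most $m/6-m/250$.
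\end{enumerate}
\end{theorem}

\begin{proof}
(a) There are $n-1$ disjoint pairs of objects. Agent $n$ gets value $1$ from each complete pair. Agent $j<n$ gets value $1$ from each object of pair $j$. Give pair $j$ to agent $n$ with probability $2/(n+1)$, and to agent $j$ otherwise. Every agent has expected value $2(n-1)/(n+1)$. In an allocation, either agent $n$ has value zero, or she holds a complete pair $j$ and agent $j$ has value zero.

(b) There are arbitrarily large $3$-regular bipartite graphs whose nontrivial eigenvalues have absolute value at most $2\sqrt2$ \cite{MSS}. Take one with $t$ vertices on each side, and let the $m=3t$ edges be the objects. The triples of agent $1$ are the stars of the left vertices, and those of agent $2$ are the stars of the right vertices. Giving everything to a random agent yields $t/2$ for each.

If both agents get at least $s$ triples, there are $s$ left and $s$ right vertices with no edge between them. The expander mixing lemma gives $3s^2/t\le2\sqrt2\,s(1-s/t)$. Hence $s<0.486\,t<m/6-m/250$.
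\end{proof}

We leave three questions open.
\begin{itemize}
\item What are the best constants in Theorems~\ref{thm:main} and~\ref{thm:six}? Both are at least $2$.
\item Can a constant loss be achieved in polynomial time for any number of agents?
\item Does Theorem~\ref{thm:main} hold, with some constant, for all valuated $\Delta$-matroids in the sense of \cite{CCLV}? Our proof does not cover all gross substitutes valuations. For example, the rank function of the graphic matroid of $K_4$ is not pairable.
\end{itemize}

\section{Related Work}\label{sec:related}

Lenstra, Shmoys and Tardos \cite{LST} rounded fractional allocations of additive chores up to one object. Bez\'akov\'a and Dani \cite{BD} treated goods, and Aziz, Moulin and Sandomirskiy \cite{AMS} and Jacobovich and Segal-Halevi \cite{JS} treated goods and bads together. For additive valuations, Shmoys and Tardos \cite{ST} and Budish, Che, Kojima and Milgrom \cite{BCKM} gave roundings that also preserve costs or marginals. Theorems~\ref{thm:main} and~\ref{thm:six} give a guarantee of this kind for pairable valuations, with larger constants.

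Chekuri, Kulkarni, Mehta and Vondr\'ak \cite{CKMV} extended cycle cancellation to monotone submodular valuations. Their benchmark is the multilinear extension, which corresponds to assigning the objects independently. Our benchmark is an arbitrary lottery, and the two classes of valuations are incomparable.

Cembrano, Moraga and Verdugo \cite{CMV} round allocations of bundles with small deviations in both utilities and resource capacities. We never exceed the supply. Pyne, Viswanathan, Yang and Zick \cite{PVYZ} study fairness with dichotomous preferences over complementary sets. B\'erczi, Liu, Reis and Tarnawski \cite{BLRT} balance one weight function among the bases of one arbitrary matroid.

For matchings with several linear objectives, Berger, Bonifaci, Grandoni and Sch\"afer \cite{BBGS} patch two matchings to meet one budget. Grandoni, Ravi, Singh and Zenklusen \cite{GRSZ} handle several budgets using the division theorem of Stromquist and Woodall \cite{SW}. Their loss grows with the number of objectives. The randomized rounding of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ} loses a fraction of each objective and a concentration term. These results allow overlapping objectives, whereas Corollary~\ref{cor:matching} needs every edge to belong to one agent.

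Aharoni et al.\ \cite{AAB} posed fair-representation problems for matchings, and solved analogous problems on paths and cycles by topological methods; see also \cite{AM}. The double stars of Gao, Ramadurai, Wanless and Wormald \cite{GRWW} show that some additive loss is needed, and Theorem~\ref{thm:lower}(a) is an example of the same type. Hogan, Scott and Tsarev \cite{HST} find perfect matchings in colour-balanced complete graphs with total deviation $O(n^2)$ for $n$ colours. The recent preprint \cite{Hard} also studies fairness under hard constraints in matchings and matroid intersection. We have not compared its bounds with ours, and it may overlap with our consequences for graphs.

Several ingredients of our proof are known. Merging two matchings by a division theorem appears in \cite{GRSZ}. Repeated halving with geometrically decreasing errors is due to Lov\'asz, Spencer and Vesztergombi \cite{LSV}. Pairings are a valuated form of strong base orderability. Soto \cite{Soto} uses the resulting cycles for matroid matching, and McQuillan's windable functions \cite{McQ} are a counting analogue. Algorithm~\ref{alg:fast} follows the alternation of linear algebra and cutting used by Alon and Graur \cite{AG}. Our contribution is to bound the damage from the cuts separately for every agent, over a whole list of allocations at once. This makes the loss independent of the number of agents.

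\end{document}
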